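# Auctioning Random Generation Truthfully on Every Weather Path: The Price of a Private Penalty for Shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a renewable generator that sells its output over $T$ days to $N$ load serving entities (LSEs). Each LSE bids once. It has a constant value $c$ per unit scheduled and a constant cost $\pi$ per unit of shortfall, with $0\le c\le\pi\le1$. The generator may curtail deliberately, and schedules are not capped. We ask for an auction that, on every sequence of outputs, is truthful in dominant strategies, is individually rational, and has a total deficit of at most $\varepsilon\in(0,1]$. For large $T$, we determine up to absolute constants the least worst-case welfare loss of such an auction, measured against the best fixed schedule in hindsight and in units of the largest $\pi$. The loss is $\min\{T,\sqrt{T\ln(T/\varepsilon)}\}$ if shortfall costs are public, and $\min\{T,\,T^{2/3}\ln^{1/3}(NT/\varepsilon)\}$ if they are private. The upper bounds come from explicit deterministic auctions that need no probabilistic model of generation. The lower bounds also hold for randomized auctions.

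## I. Introduction

A renewable generator cannot promise firm delivery, but it can promise compensation. Dakhil and Gupta [1] built an auction on this idea: each LSE buys a day-ahead quantity and receives a penalty for every unit that fails to arrive. The penalty equals the LSE's cost of shortfall, so its payoff does not depend on the weather. It therefore bids truthfully whether or not it believes the generator's forecast.

This argument needs the shortfall costs to be public. Dahlin and Jain [2] allowed them to be private and obtained truthfulness and individual rationality in expectation, under a distribution of generation that all parties accept. They remarked that the ex post versions of these properties are unlikely to be achievable. The distinction matters, because an LSE that is more optimistic than the generator can gain, by its own reckoning, from understating its shortfall cost. The generator's budget in [1] is likewise balanced only in expectation.

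In this paper, we show that the ex post guarantees can be had when one auction covers many days, and we find what they cost. We keep the linear preferences of [1], hold them fixed over the horizon, and allow deliberate curtailment. Our auction elicits both parameters truthfully on every sequence of outputs, so beliefs and attitudes to risk play no role in bidding. No truthful LSE ever ends with a loss, and the generator loses at most a prescribed amount $\varepsilon$ over the whole horizon.

The welfare loss is $O(T^{2/3}\ln^{1/3}(NT/\varepsilon))$, so it vanishes per day. If correct daily forecasts are supplied, the same bound holds in expectation against the efficient allocation of [1] for those forecasts. We prove that this rate is optimal, including its logarithmic factor. With public shortfall costs, the optimal rate against the best fixed schedule drops to $\sqrt{T\ln(T/\varepsilon)}$. Thus private values leave the order of the loss unchanged, while private penalties raise its exponent from $1/2$ to $2/3$.

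### A. Prior Work

*Selling uncertain supply:* Selling electricity in classes of differing reliability goes back to priority service [3], and was proposed for wind in [4]. The auctions closest to ours are [1] and [2]. Reference [5] obtains revenue adequacy and cost recovery in each scenario for price-taking participants, and [6] elicits producers' forecasts in a two-stage market.

*Truthfulness on every realization:* For pay-per-click auctions with one private parameter, [7] and [8] show that deterministic truthful mechanisms incur regret of order $T^{2/3}$. That loss comes from exploration, and randomization avoids it [9]. Here the output is observed in full and randomization does not help. Strong negative results for other multi-parameter problems with online supply appear in [10] and [11].

*Calibration and safe learning:* Calibrated forecasts replace a common prior in [12], for an agent with no regret. In [13], a forecaster insures its users and breaks even in the long run. Reference [14] studies the cost of never exceeding a single failure quota, with independent and identically distributed data. We borrow several techniques:

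- Mixing two adjacent forecasts so that the outcome cancels is due to Foster [15]. Calibration is combined with regret against a given predictor in, for example, [16].
- The reduction to threshold buyers follows the decomposition used in [17].
- Our rule for public penalties chains the multiplicative update of [18].
- The cost of keeping nearly constant regret to one safe action is studied in [19] and [20]. Our lower bound for public penalties is of that known type.

The new ingredients are a rule that keeps every reliability class solvent at all times, a settlement that turns solvency into exact two-parameter truthfulness, and the lower bound for private penalties.

### B. Organization of the Paper

Section II sets up the problem and states the main theorem. Section III constructs the allocation, and Section IV prices it and treats public penalties. Section V gives the lower bounds, and Section VI concludes. The longer proofs are in the appendices.

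## II. Problem Formulation

Let $T\ge3$. On day $t$ the generator produces $w_t\in[0,1]$, and we call $w=(w_1,\dots,w_T)$ the *path*. The path is arbitrary and does not depend on the bids. We view capacity as a stack of layers $z\in(0,1]$. Layer $z$ fails on day $t$ if $f_t(z):=\mathbf 1\{w_t<z\}$ equals one.

Each morning the generator may receive a forecast $F_t(z)$ of the probability that $w_t<z$. Forecasts do not depend on the bids and need not be correct. If there are none, we set $F_t\equiv1$.

LSE $i$ has a type $\theta_i=(c_i,\pi_i)$ in $\Theta=\{0\le c\le\pi\le1\}$, and we write $\bar\pi=\max_i\pi_i$. Before day 1 it submits a bid $(\hat c_i,\hat\pi_i)\in\Theta$. A mechanism chooses schedules $x_{i,t}\ge0$ from the bids, the past outputs and the forecasts received so far. After seeing $w_t$, it chooses shortfalls satisfying

$$0\le y_{i,t}\le x_{i,t},\qquad \sum_i (x_{i,t}-y_{i,t})\le w_t. \tag{1}$$

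As in [1], schedules have no upper limit and there is no network. Unlike in [1], constraint (1) lets the generator curtail a load while energy is available.

Let $X_i=\sum_tx_{i,t}$ and $Y_i=\sum_ty_{i,t}$. At the end, LSE $i$ makes a net payment $P_i$. In the format of [1], it pays $P_i+\hat\pi_iY_i$ and receives the penalty $\hat\pi_iY_i$. Its utility and the social welfare are

$$U_i=c_iX_i-\pi_iY_i-P_i,\qquad W=\sum_i(c_iX_i-\pi_iY_i).$$

### A. Key Questions for the Auction Design

Fix $\varepsilon\in(0,1]$.

**Definition 1.** A mechanism is *admissible* if the following hold for every path and every sequence of forecasts.

1. *Incentive compatibility:* whatever the others bid, bidding $\theta_i$ maximizes $U_i$.
2. *Individual rationality:* whatever the others bid, bidding $\theta_i$ gives $U_i\ge0$.
3. *Budget balance within $\varepsilon$:* $\sum_iP_i\ge-\varepsilon$ for all bids.

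Our benchmark is the two-stage program of [1]. For a law of generation on $[0,1]$ with layer failure probabilities $F(z)$, let $W^*(F)$ be the largest expected one-day welfare subject to (1). Define

$$\varphi(u)=\max_i\,(c_i-\pi_iu)^+ .$$

The next lemma restates the solution in [1] in terms of layers.

**Lemma 1.** $W^*(F)=\int_0^1\varphi(F(z))\,dz$.

*Proof:* See Appendix A. ∎

Let $\bar F_w=\frac1T\sum_tf_t$. Then $TW^*(\bar F_w)$ is the welfare of the best fixed daily schedule in hindsight, with optimal curtailment on each day.

**Definition 2.** The *regret* of a mechanism is the least $\rho$ such that, under truthful bidding, $W\ge TW^*(\bar F_w)-\rho\bar\pi$ for all types, paths and forecasts.

Let $\rho_{\rm priv}$ be the infimum of the regret over admissible mechanisms. Define $\rho_{\rm pub}$ in the same way when the mechanism is told $\pi_1,\dots,\pi_N$ and the LSEs bid only $\hat c_i\in[0,\pi_i]$. Put

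$$L=\ln(NT/\varepsilon),\qquad \Psi=T^{2/3}L^{1/3},\qquad L_0=\ln(T/\varepsilon).$$

**Theorem 2.** There is an absolute constant $T_0$ such that, for all $T\ge T_0$, $N\ge1$ and $\varepsilon\in(0,1]$,

$$\tfrac1{150}\min\{T,\Psi\}\le\rho_{\rm priv}\le\min\{T,11\Psi\},$$

$$\tfrac1{19}\min\{T,\sqrt{TL_0}\}\le\rho_{\rm pub}\le\min\{T,5\sqrt{TL_0}\}.$$

The upper bounds hold for all $T\ge3$.

*Proof:* A mechanism that schedules and charges nothing has regret at most $T$. The rest follows from Theorems 3, 6, 7, 8 and 10. ∎

Two observations explain the formulation. First, the efficient one-day allocation cannot be made truthful on every path, even with subsidies. Take one LSE, and let the output be $0$ or $1$ with equal probability. Type $(0.3,0.4)$ is scheduled one unit, and type $(0.4,1)$ is scheduled nothing. When the output is $1$, truthfulness requires the extra charge for the unit to be both at most $0.3$ and at least $0.4$.

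Second, $\varepsilon$ must be positive. With $\varepsilon=0$, properties 2 and 3 give $W\ge0$ on every path. If $c_i<\pi_i$ for all $i$, then nothing can ever be scheduled, since generation might vanish from the first scheduled day onward.

### B. Solution Approach

Suppose that a block of energy were certain to have shortfall fraction exactly $u$. It would be an ordinary good, worth $c_i-\pi_iu$ per unit to LSE $i$, and a second-price auction would sell it truthfully. We manufacture such goods out of an arbitrary path. The daily allocation keeps each block essentially within its promised failure rate, and a settlement on the last day makes the rate exact.

## III. Allocation and Shortfall Scheme

**Theorem 3.** Let $T\ge3$. The scheme of this section satisfies (1) and has the following properties under truthful bidding.

1. On every path, $W\ge TW^*(\bar F_w)-11\bar\pi\Psi$.
2. Suppose that the path is random and that each $F_t(z)$ is the probability of $w_t<z$ given the past outputs and $F_1,\dots,F_t$. Then $\mathbb E W\ge\mathbb E\sum_tW^*(F_t)-11\bar\pi\Psi$.

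We describe the scheme below and prove the theorem in Appendix C. Set

$$K=\lceil (T/L)^{1/3}\rceil,\qquad u_j=j/K,\qquad \eta=\varepsilon/N,\qquad b=\eta/K^2 .$$

If $K\le3$, then $T\le3\Psi$, and the mechanism schedules and charges nothing. From now on, $K\ge4$.

### A. Daily Allocation

There are $K-1$ *tranches*, and tranche $j$ promises the failure rate $u_j$. It is awarded for the whole horizon to the LSE with the largest $\hat c_i-\hat\pi_iu_j$, provided that this number is positive. Ties are broken by index. Let $S_i$ be the set of tranches won by LSE $i$.

On each day $t<T$, we split each layer $z$ into nonnegative shares $m_{1,t}(z),\dots,m_{K,t}(z)$ that sum to one. Share $j<K$ goes to tranche $j$, and share $K$ is withheld. We set

$$x_{i,t}=\sum_{j\in S_i}\int_0^1m_{j,t}\,dz,\qquad y_{i,t}=\sum_{j\in S_i}\int_0^1m_{j,t}f_t\,dz. \tag{2}$$

Only layers below $w_t$ are delivered, so (1) holds.

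The shares are computed separately for each layer and *without looking at the bids*. In particular, unsold tranches are accounted for like sold ones. We fix a layer and drop $z$ from the notation.

Tranche $j$ has a *balance* $B_j$, initially $b$, which records promised minus actual shortfall. We also keep $2K+2$ *advisers*, two for each $k\in\{0,\dots,K\}$. Adviser $e=(k,0)$ always recommends buying the layer, so $q_{e,t}=1$. Adviser $e=(k,1)$ follows the forecast, so $q_{e,t}=\mathbf 1\{F_t(z)<u_k\}$. Each adviser has a score $R_e$, initially $0$. After day $t$, the updates are

$$B_j\leftarrow B_j+m_{j,t}(u_j-f_t),\qquad R_e\leftarrow R_e+\Big(q_{e,t}-\sum_{j<k}m_{j,t}\Big)(u_k-f_t), \tag{3}$$

where $k$ always denotes the first coordinate of $e$. Thus $R_e$ is the advantage of following $e$ for a buyer of type $(u_k,1)$.

On the morning of day $t$, form probability weights $\omega_e\propto\exp(R_e/K)$ and compute

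$$g_j=\sum_e\omega_e\big(q_{e,t}-\mathbf 1\{j<k\}\big)\quad(1\le j\le K),$$

$$h_j=g_j+1-\frac K{B_j}\quad(j<K),\qquad h_K=g_K\ge0 .$$

Let $j^*$ be the least index with $h_{j^*}\ge0$. If $j^*=1$, take $m_{1,t}=1$. Otherwise, split the layer between $j^*-1$ and $j^*$ so that $\sum_jm_{j,t}h_j=0$.

The term $K/B_j$ prevents a tranche with a small balance from taking much risk. The state is piecewise constant in $z$, with breakpoints at past outputs and at forecast quantiles, so only $O(TK)$ distinct layers need to be tracked.

**Lemma 4.** On every path and every layer, all balances remain positive. After day $T-1$, we have $\max_eR_e\ge0$ and

$$\max_eR_e+\sum_{j<K}B_j\le\Gamma:=2K^2L+\frac{7T}K+1 .$$

Moreover, $\Gamma+2\le11\Psi$.

*Proof:* See Appendix B. ∎

### B. Settlement

Let $a_j=\sum_t\int m_{j,t}\,dz$ and $s_j=\sum_t\int m_{j,t}f_t\,dz$ be the total schedule and shortfall of tranche $j$. Define

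$$\lambda_j=\frac{u_ja_j-s_j}{1-u_j},\qquad A_j=\frac{a_j-s_j}{1-u_j}\ge0 .$$

On day $T$, the generator schedules the following quantity for LSE $i$ and curtails all of it:

$$x_{i,T}=y_{i,T}=\eta+\sum_{j\in S_i}\lambda_j. \tag{4}$$

**Lemma 5.** The quantity (4) is nonnegative, and on every path

$$X_i=\eta+\sum_{j\in S_i}A_j,\qquad Y_i=\eta+\sum_{j\in S_i}u_jA_j. \tag{5}$$

*Proof:* By Lemma 4, $b+u_ja_j-s_j=\int B_j\,dz>0$. Hence $\lambda_j\ge-Kb$, and $\sum_{j\in S_i}\lambda_j\ge-K^2b=-\eta$. Equation (5) follows from $a_j+\lambda_j=A_j$ and $s_j+\lambda_j=u_jA_j$. ∎

The settlement does real harm to the LSEs, and this harm is counted in Theorem 3. It can also be spread over time when penalties exceed values by a margin. If bids are restricted to $c\le(1-\gamma)\pi$ for a known $\gamma>0$, then every sold tranche has $1-u_j\ge\gamma$. By Lemma 4, the total in (4) is then at most $\varepsilon+\Gamma/\gamma$. Reserving $\lceil\varepsilon+\Gamma/\gamma\rceil$ days for settlement keeps every daily schedule within capacity and adds at most that number to the regret.

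## IV. The Pricing Scheme

### A. Private Penalties

Let $r_{ij}=\max_{l\ne i}(\hat c_l-\hat\pi_lu_j)^+$, with $r_{ij}=0$ if $N=1$. LSE $i$ pays

$$P_i=\sum_{j\in S_i}r_{ij}A_j-\eta. \tag{6}$$

**Theorem 6.** The scheme of Section III with the payments (6) is admissible.

*Proof:* By (5) and (6), whatever LSE $i$ bids,

$$U_i=\sum_{j\in S_i}A_j\,(c_i-\pi_iu_j-r_{ij})+\eta\,(1-\pi_i+c_i).$$

The numbers $A_j\ge0$ and $r_{ij}$ do not depend on its bid. A truthful bid wins every tranche with $c_i-\pi_iu_j>r_{ij}$ and no tranche with $c_i-\pi_iu_j<r_{ij}$. It therefore maximizes $U_i$ and makes the sum nonnegative. The last term is nonnegative because $\pi_i\le1$. Finally, $\sum_iP_i\ge-N\eta=-\varepsilon$. ∎

### B. Public Penalties

When $\pi_i$ is known, any gap between promised and actual shortfall can be settled in money. Large balances then cause no loss of welfare, and a faster rule becomes available.

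Let $\beta=\sqrt{T/L_0}$. If $\beta<2$, schedule and charge nothing. Otherwise, take $K=T$, $u_j=j/K$ and $b=\varepsilon/T$. Award the tranches as before, and use (2) and the balance update in (3) on all $T$ days. In each layer, set

$$\ell_0=1,\qquad \ell_j=\frac{\ell_{j-1}}{1+B_j/\beta},\qquad m_j=\ell_{j-1}-\ell_j\quad(1\le j<K),$$

and withhold $m_K=\ell_{K-1}$. There is no settlement day, and the payments are

$$P_i=\sum_{j\in S_i}\big[r_{ij}a_j+\pi_i(u_ja_j-s_j)\big]. \tag{7}$$

**Theorem 7.** For public penalties and $T\ge3$, this mechanism is admissible and has regret at most $5\sqrt{TL_0}$.

*Proof:* See Appendix D. ∎

## V. Lower Bounds on the Welfare Loss

The results of this section also cover randomized mechanisms that satisfy Definition 1 in expectation over their own coins. Indeed, replacing schedules, shortfalls and payments by their expectations gives an admissible deterministic mechanism with the same expected welfare.

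**Theorem 8.** Let penalties be private, and let $T\ge e^{50}$, $N\ge1$ and $\varepsilon\in(0,1]$. There is a law of independent outputs in $\{0,1\}$ with the following property. Every admissible mechanism, even when given the correct forecasts, has a type profile with $\bar\pi>0$ for which

$$\mathbb EW\le\sum_tW^*(F_t)-\frac{\bar\pi}{150}\min\{T,\Psi\}.$$

For this profile, $\sum_tW^*(F_t)\le\mathbb E[TW^*(\bar F_w)]$.

The proof, given in Appendix F, lets the wind improve slowly. A type that has only just become worth serving cannot be served at once, because the improvement might be a fluctuation and the budget must hold in that case too. This delay costs the marginal type very little. Incentive compatibility, however, adds up the delays of all marginal types and charges them to a type that is always worth serving. The next lemma makes this precise.

Fix the forecasts and a path. Let $\sigma_i=-P_i$ be the subsidy to LSE $i$ when everyone bids $(0,0)$. Now fix $i$, and let all other LSEs have type $(0,0)$. Let $V(\theta)$ be the welfare when LSE $i$ truthfully bids $\theta$. For $v\in[0,\frac12]$, let $D(v)=X_i-Y_i$ be the energy delivered to type $(v,v+\frac12)$. Put $\theta^*=(\frac12,1)$.

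**Lemma 9.** For an admissible mechanism, $\sigma_i\ge0$, $\sum_l\sigma_l\le\varepsilon$, and $V(\theta)\ge-\sigma_i$ for every $\theta\in\Theta$. Moreover,

$$\int_0^1\frac{V(s\theta^*)}s\,ds\le\int_0^{1/2}D(v)\,dv. \tag{8}$$

*Proof:* See Appendix E. ∎

The last bound makes no use of incentive compatibility, so it holds even when all types are known.

**Theorem 10.** Let $T\ge160^4$. Every mechanism with properties 2 and 3 of Definition 1 has regret at least $\frac1{19}\min\{T,\sqrt{TL_0}\}$.

*Proof:* See Appendix G. ∎

## VI. Conclusion

For LSEs with fixed linear preferences, random generation can be sold over a long horizon without any agreement about its distribution. Truthfulness in both value and penalty, voluntary participation, and an arbitrarily small deficit can hold together on every path, provided that deliberate curtailment is allowed. Under these requirements, the optimal welfare loss has exponent $2/3$ for private penalties and $1/2$ for public ones.

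These results concern the order of the loss, and we have not optimized the constants or $T_0$. We have not treated network constraints, caps on individual loads, types that change over time, or a generator that departs from the announced rule. The optimal loss when the permitted deficit grows with $T$ is also left open.

## Appendix A: Proof of Lemma 1

For a given schedule, it is optimal to serve the LSEs in decreasing order of $\pi_i$. LSE $i$ then occupies an interval $I_i$ of layers, and its shortfall is the length of the part of $I_i$ above the output. Extend $F$ by $F(z)=1$ for $z>1$. The expected welfare is

$$\sum_i\int_{I_i}\big(c_i-\pi_iF(z)\big)\,dz\le\int_0^1\varphi(F(z))\,dz,$$

because $\varphi\ge0$ and $\varphi(1)=0$. Equality is attained by giving each layer with $\varphi(F(z))>0$ to a maximizer of $c_i-\pi_iF(z)$. ∎

## Appendix B: Proof of Lemma 4

Fix a layer and consider the potential

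$$\Phi=K\ln\sum_e\exp(R_e/K)+\sum_{j<K}\big(B_j-K\ln B_j\big).$$

Suppose that all balances are positive on some morning. We drop the index $t$ and write $\Delta$ for the change during that day.

*Positivity.* The rule ensures that $\sum_jm_jh_j\ge0$, and $|g_j|\le1$. Hence

$$\sum_{j<K}\frac{Km_j}{B_j}=\sum_jm_jg_j+\sum_{j<K}m_j-\sum_jm_jh_j\le2 .$$

The relative changes $\zeta_j=m_j(u_j-f)/B_j$ thus satisfy $\sum_{j<K}|\zeta_j|\le2/K\le1/2$. All balances therefore stay positive.

*Change in the balance terms.* We use $-\ln(1+\zeta)\le-\zeta+\zeta^2$ for $|\zeta|\le1/2$. The second part of $\Phi$ increases by at most

$$\sum_{j<K}m_j\Big(1-\frac K{B_j}\Big)(u_j-f)+\frac4K .$$

*Change in the score term.* For $q_e\in\{0,1\}$, we have $(q_e-\mathbf 1\{j<k\})(u_k-u_j)\le0$. Therefore

$$\Delta R_e=\sum_jm_j\big(q_e-\mathbf 1\{j<k\}\big)(u_k-f)\le\sum_jm_j\big(q_e-\mathbf 1\{j<k\}\big)(u_j-f).$$

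Also, $|\Delta R_e|\le1$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, the first part of $\Phi$ increases by at most

$$\sum_e\omega_e\Delta R_e+\frac1K\le\sum_jm_jg_j(u_j-f)+\frac1K .$$

*Total change.* Adding the two estimates gives

$$\Delta\Phi\le\sum_jm_jh_j(u_j-f)+\frac5K .$$

Note that $0\le h_{j^*}\le2$. If $j^*=1$, the sum is $h_1(1/K-f)\le2/K$. If $j^*>1$, then $\sum_jm_jh_j=0$, and the sum equals $m_{j^*}h_{j^*}(u_{j^*}-u_{j^*-1})\le2/K$. In both cases, $\Delta\Phi\le7/K$.

After day $T-1$, we have $B_j\le b+T-1\le T$. Comparing $\Phi$ with its initial value yields

$$\max_eR_e+\sum_{j<K}B_j\le K\ln(2K+2)+(K-1)b+K(K-1)\ln\frac Tb+\frac{7T}K. \tag{9}$$

Since $K\ge4$ and $L>1$, we have $T>27L>27$ and $K\le\frac43(T/L)^{1/3}$. It follows that $2K+2\le K^2\le T\le e^L$ and $T/b=K^2e^L\le e^{2L}$. The right side of (9) is therefore at most $\Gamma$.

The score of adviser $(0,1)$ is always zero, so $\max_eR_e\ge0$. Finally, $\Psi>9L>9$, and hence $\Gamma+2\le(\frac{32}9+7)\Psi+3\le11\Psi$. ∎

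## Appendix C: Proof of Theorem 3

If $K\le3$, both claims follow from $W^*\le\bar\pi$ and $T\le3\Psi$. Let $K\ge4$. Feasibility follows from (2) and Lemma 5.

The function $\varphi$ is convex, nonincreasing and $\bar\pi$-Lipschitz, and $\varphi(1)=0$. Its linear interpolant $\tilde\varphi$ at $u_0,\dots,u_K$ therefore satisfies

$$\varphi(u)\le\tilde\varphi(u)=\sum_{k=1}^K\mu_k(u_k-u)^+,\qquad\mu_k\ge0,\qquad\sum_k\mu_k\le\bar\pi. \tag{10}$$

For each layer, define

$$H_k(z)=\sum_{j<k}\ \sum_{t<T}m_{j,t}(z)\,\frac{(u_k-u_j)(1-f_t(z))}{1-u_j}\ge0 .$$

By (5) and (10),

$$W=\sum_{j<K}A_j\varphi(u_j)-\eta\sum_i(\pi_i-c_i)\ge\sum_k\mu_k\int_0^1H_k\,dz-\varepsilon\bar\pi. \tag{11}$$

For $j<k$, we have the identity

$$\frac{(u_k-u_j)(1-f)}{1-u_j}=(u_k-f)-\frac{1-u_k}{1-u_j}\,(u_j-f).$$

Here $0\le\frac{1-u_k}{1-u_j}\le1$, and $\sum_{t<T}m_{j,t}(u_j-f_t)=B_j-b\le B_j$ with $B_j>0$. Thus, for either adviser $e$ with first coordinate $k$, equation (3) and Lemma 4 give

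$$H_k\ge\sum_{t<T}q_{e,t}(u_k-f_t)-R_e-\sum_{j<K}B_j\ge\sum_{t\le T}q_{e,t}(u_k-f_t)-\Gamma-1. \tag{12}$$

Take $e=(k,0)$ in (12) and use $H_k\ge0$. This gives $H_k\ge T(u_k-\bar F_w)^+-\Gamma-1$. By (10), (11) and Lemma 1,

$$W\ge TW^*(\bar F_w)-\bar\pi(\Gamma+1+\varepsilon),$$

which proves the first claim.

Now take $e=(k,1)$. If the forecasts are correct, taking expectations in (12) gives $\mathbb EH_k\ge\mathbb E\sum_t(u_k-F_t)^+-\Gamma-1$. The second claim follows in the same way. ∎

## Appendix D: Proof of Theorem 7

If $\beta<2$, the regret is at most $T<2\sqrt{TL_0}$. Let $\beta\ge2$.

*Admissibility.* Since $m_j=\ell_jB_j/\beta$, each day multiplies $B_j$ by $1+\ell_j(u_j-f)/\beta\ge1/2$. The balances thus stay positive, and $u_ja_j-s_j\ge-b$. By (7), $\sum_iP_i\ge-Kb=-\varepsilon$. Also,

$$U_i=\sum_{j\in S_i}a_j(c_i-\pi_iu_j-r_{ij}),$$

where $a_j$ does not depend on the bids. Incentive compatibility and individual rationality follow as in Theorem 6.

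*A single layer.* We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $B_j/b\le(T+1)T/\varepsilon\le e^{3L_0}$. Hence, for $1\le j<K$,

$$\sum_t\ell_{j,t}(u_j-f_t)\le\beta\ln\frac{B_j}b+\frac T\beta\le4\sqrt{TL_0}.$$

The final bound also holds for $j=0$, since $u_0=0$. Let $G_k=\sum_t\sum_{j<k}m_{j,t}(u_k-f_t)$. Using $u_k-u_{k-1}=1/T$, we get

$$G_k\ge\sum_t(1-\ell_{k-1,t})(u_{k-1}-f_t)\ge T(u_k-\bar F_w)-1-4\sqrt{TL_0}.$$

We also have $G_k\ge\sum_{j<k}(B_j-b)\ge-1$. Together, these give

$$G_k\ge T(u_k-\bar F_w)^+-1-4\sqrt{TL_0}. \tag{13}$$

*Welfare.* Let $\pi_{(j)}$ be the penalty of the winner of tranche $j$, or $0$ if the tranche is unsold. The tranche contributes $\varphi(u_j)a_j+\pi_{(j)}(u_ja_j-s_j)$ to $W$. With $\mu_k$ as in (10),

$$\sum_{k>j}\mu_k=K\big(\varphi(u_j)-\varphi(u_{j+1})\big)\le\pi_{(j)}\le\bar\pi .$$

Since $u_ja_j-s_j\ge-b$, the contribution is at least $\sum_{k>j}\mu_k(u_ka_j-s_j)-b\bar\pi$. Summing over $j$ and applying (13) gives

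$$W\ge\sum_k\mu_k\int_0^1G_k\,dz-\varepsilon\bar\pi\ge TW^*(\bar F_w)-\bar\pi\big(4\sqrt{TL_0}+2\big).$$

The proof is complete because $\sqrt{TL_0}=\beta L_0\ge2$. ∎

## Appendix E: Proof of Lemma 9

Properties 2 and 3 at the all-zero profile give $\sigma_i\ge0$ and $\sum_l\sigma_l\le\varepsilon$. Drop the index $i$. Type $(0,0)$ cares only about its payment, so incentive compatibility gives $P(\theta)\ge-\sigma$ for every bid $\theta$. Individual rationality then gives $V(\theta)\ge P(\theta)\ge-\sigma$.

Let $U(\theta)$ be the utility from truthful bidding. Incentive compatibility says that

$$U(\theta')\ge U(\theta)+(c'-c)X(\theta)-(\pi'-\pi)Y(\theta).$$

Thus $U$ is convex with subgradient $(X,-Y)$, and its increment along a segment is the integral of this subgradient. We reach $\theta^*$ along two segments, one from $(0,0)$ and one from $(0,\frac12)$:

$$U(\theta^*)=\sigma+\int_0^1\frac{V(s\theta^*)}s\,ds,\qquad U(\theta^*)=U(0,\tfrac12)+\int_0^{1/2}D(v)\,dv .$$

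Since $U(0,\frac12)=-\frac12Y(0,\frac12)-P(0,\frac12)\le\sigma$, inequality (8) follows. ∎

## Appendix F: Proof of Theorem 8

We need a standard change of measure.

**Lemma 11.** Let $\mathbb P$ and $\mathbb Q$ be laws of finitely many independent bits, with all $\mathbb Q$-probabilities in $[\frac14,\frac34]$. Suppose that they differ in at most $n'$ coordinates, by at most $2\delta$ in each. Let $\chi\ge\exp(22n'\delta^2)$. Then, for every random variable $\xi\in[0,1]$ and every $Z>0$,

$$\mathbb E_{\mathbb P}\xi\le Z\,\mathbb E_{\mathbb Q}\xi+\chi/Z .$$

*Proof:* The likelihood ratio $\Lambda=d\mathbb P/d\mathbb Q$ satisfies $\mathbb E_{\mathbb Q}\Lambda^2\le(1+\frac{16}3\cdot4\delta^2)^{n'}\le\chi$. Now take $\mathbb Q$-expectations in $\Lambda\xi\le Z\xi+\Lambda^2/Z$. ∎

*Step 1: The law of the path.* Set

$$M=\lceil(30T/L)^{1/3}\rceil,\qquad n=\lfloor T/M\rfloor,\qquad\delta=\frac1{4M},\qquad p^{(\kappa)}=\frac12-\kappa\delta\quad(-1\le\kappa\le M).$$

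Divide the first $Mn$ days into $M$ blocks of length $n$. Under $\mathbb P$, the outputs are independent and binary. The probability $p_t$ that $w_t=0$ is $p^{(\kappa)}$ in block $\kappa$, and it is $0$ on the remaining days. From now on, the forecasts are fixed at $F_t\equiv p_t$. Let $G=\sum_t(\frac12-p_t)$.

For $1\le\kappa\le M$, define an alternative law $\mathbb Q_\kappa$ of independent outputs as follows:

- It agrees with $\mathbb P$ on the blocks before $\kappa-1$.
- It has failure probability $p^{(\kappa-2)}$ on block $\kappa$, and also on block $\kappa-1$ if $\kappa\ge2$.
- It has $w_t=0$ after block $\kappa$.

Type $(v,v+\frac12)$ breaks even at the failure probability $\tau(v)=v/(v+\frac12)\le\frac12$. Let $\kappa(v)$ be the first block with $p^{(\kappa)}<\tau(v)$, or $M$ if there is none. In all cases, $\tau(v)\le p^{(\kappa(v)-1)}$.

Since $\sum_l\sigma_l\le\varepsilon$ on every path, we can choose an LSE $i$ with

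$$\int_0^{1/2}\mathbb E_{\mathbb Q_{\kappa(v)}}\sigma_i\,dv\le\frac\varepsilon{2N}. \tag{14}$$

All other LSEs have type $(0,0)$.

*Step 2: Marginal types are served late.* Fix $v$, and write $\kappa=\kappa(v)$ and $\mathbb Q=\mathbb Q_\kappa$. Let LSE $i$ bid $(v,v+\frac12)$, and put $\xi_t=\min\{x_{i,t},1\}$. This quantity depends only on the outputs before day $t$. On a binary path, (1) gives $x_{i,t}-y_{i,t}\le\xi_tw_t$ and $y_{i,t}\ge\xi_t(1-w_t)$. Lemma 9 then implies that

$$-\sigma_i\le V(v,v+\tfrac12)\le\sum_t\xi_t\Big(vw_t-\frac{1-w_t}2\Big). \tag{15}$$

Under $\mathbb Q$, every day $t\le\kappa n$ has failure probability at least $\tau(v)+\delta$. Its term in (15) therefore has expectation at most $-\frac\delta2\mathbb E_{\mathbb Q}\xi_t$. The later terms are nonpositive under $\mathbb Q$. Hence

$$\sum_{t\le\kappa n}\mathbb E_{\mathbb Q}\xi_t\le\frac2\delta\,\mathbb E_{\mathbb Q}\sigma_i .$$

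Apply Lemma 11 to the first $\kappa n$ outputs, with $n'=2n$, $\chi=\exp(3T/M^3)$ and $Z=24\chi$. We need it only for the at most $2n$ days in blocks $\kappa-1$ and $\kappa$. On earlier days, $\xi_t$ has the same law under $\mathbb P$ and $\mathbb Q$. Bounding each later delivery by $w_t$, we obtain

$$\mathbb E_{\mathbb P}D(v)\le\frac{48\chi}\delta\,\mathbb E_{\mathbb Q}\sigma_i+\frac n{12}+\sum_{t>\kappa n}(1-p_t). \tag{16}$$

*Step 3: Adding up the delays.* For $0<v\le\frac16$, we have $\kappa=M$, and the last sum in (16) equals $\sum_{t:\,p_t<\tau(v)}(1-p_t)$. For $v>\frac16$, we have $\tau(v)>\frac14=p^{(M)}$, so block $\kappa$ itself has $p_t<\tau(v)$. The last sum in (16) is then smaller than $\sum_{t:\,p_t<\tau(v)}(1-p_t)$ by at least $n/2$. A direct calculation gives

$$\int_0^{1/2}(1-p_t)\,\mathbf 1\{p_t<\tau(v)\}\,dv=\frac12-p_t .$$

Integrating (16) and using (14), we find that

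$$\int_0^{1/2}\mathbb E_{\mathbb P}D(v)\,dv\le G-\frac n6+\frac n{24}+\frac{96M\chi\varepsilon}N .$$

We have $M\le5T^{1/3}\le5e^{L/3}$, $\chi\le e^{L/10}$ and $L\ge50$. Therefore

$$4608M^2\chi\le115200\,e^{23L/30}\le e^L=NT/\varepsilon .$$

Since $n\ge T/(2M)$, this gives $96M\chi\varepsilon/N\le n/24$. By (8),

$$\int_0^1\frac{\mathbb E_{\mathbb P}V(s\theta^*)}s\,ds\le G-\frac n{12}. \tag{17}$$

*Step 4: Conclusion.* From $M\le2\max\{1,(30T/L)^{1/3}\}$, we get $n/12>\frac1{150}\min\{T,\Psi\}$. By (17), some $s\in(0,1]$ satisfies

$$\mathbb E_{\mathbb P}V(s\theta^*)\le sG-\frac s{150}\min\{T,\Psi\}.$$

For this profile, $\bar\pi=s$ and $\sum_tW^*(F_t)=sG$. Scheduling one unit on every day shows that $TW^*(\bar F_w)\ge s\sum_t(w_t-\frac12)$, and the right side has expectation $sG$. ∎

*Remark.* Measuring the loss in units of $\bar\pi$ affects only logarithmic factors. Suppose instead that $W\ge TW^*(\bar F_w)-\rho'$ for all types and paths. In (17), the integral over $[0,1/T]$ equals $\mathbb E_{\mathbb P}[U(\theta^*/T)-\sigma_i]\ge-1$. The integral over $[1/T,1]$ is at least $G-\frac12-\rho'\ln T$. Hence $\rho'\ge(n/12-3/2)/\ln T$.

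## Appendix G: Proof of Theorem 10

Let LSE 1 have type $\theta^*$, and let the others have type $(0,0)$. Fix any forecasts, and put $\xi_t=\min\{x_{1,t},1\}$. On every binary path, properties 2 and 3 and the estimate used in (15) give

$$-\varepsilon\le W\le\sum_t\xi_t\big(w_t-\tfrac12\big).$$

Let $\delta=\min\{\frac14,\sqrt{L_0/(88T)}\}$. Let $\mathbb P$ and $\mathbb Q$ have independent binary outputs with failure probabilities $\frac12-\delta$ and $\frac12+\delta$, respectively. Taking $\mathbb Q$-expectations gives $\sum_t\mathbb E_{\mathbb Q}\xi_t\le\varepsilon/\delta$. Lemma 11, with $n'=T$, $\chi=e^{L_0/4}$ and $Z=4\chi$, then yields

$$\sum_t\mathbb E_{\mathbb P}\xi_t\le\frac{4\chi\varepsilon}\delta+\frac T4\le\frac T2 .$$

The last step uses $\varepsilon=Te^{-L_0}$, $\delta\ge e^{-L_0/2}/10$ and $e^{L_0/4}\ge160$. Thus $\mathbb E_{\mathbb P}W\le\delta T/2$, whereas $\mathbb E_{\mathbb P}[TW^*(\bar F_w)]\ge\delta T$. The regret is at least $\delta T/2\ge\frac1{19}\min\{T,\sqrt{TL_0}\}$. ∎

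## References

[1] B. Dakhil and A. Gupta, "Auctioning electricity under deep renewable integration using a penalty for shortfall," arXiv:1811.10487, 2018.

[2] N. Dahlin and R. Jain, "A two stage mechanism for selling random power," arXiv:1809.09873, 2018.

[3] H.-P. Chao and R. Wilson, "Priority service: Pricing, investment, and market organization," *American Economic Review*, 1987.

[4] E. Bitar, K. Poolla, P. Khargonekar, R. Rajagopal, P. Varaiya, and F. Wu, "Selling random wind," in *Proc. HICSS*, 2012.

[5] J. Kazempour, P. Pinson, and B. F. Hobbs, "A stochastic market design with revenue adequacy and cost recovery by scenario: Benefits and costs," *IEEE Transactions on Power Systems*, 2018.

[6] S. Singhal, L. Mitridati, and L. Romao, "Truthful production uncertainty in electricity markets: A two-stage mechanism," arXiv:2604.02455, 2026.

[7] M. Babaioff, Y. Sharma, and A. Slivkins, "Characterizing truthful multi-armed bandit mechanisms," in *Proc. ACM EC*, 2009.

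[8] N. R. Devanur and S. M. Kakade, "The price of truthfulness for pay-per-click auctions," in *Proc. ACM EC*, 2009.

[9] M. Babaioff, R. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," in *Proc. ACM EC*, 2010.

[10] M. Babaioff, R. Kleinberg, and A. Slivkins, "Multi-parameter mechanisms with implicit payment computation," in *Proc. ACM EC*, 2013.

[11] N. R. Devanur, B. Sivan, and V. Syrgkanis, "Truthful multi-parameter auctions with online supply: An impossible combination," arXiv:1511.03699, 2015.

[12] M. Camara, J. Hartline, and A. Johnsen, "Mechanisms for a no-regret agent: Beyond the common prior," in *Proc. FOCS*, 2020.

[13] S. Zhao and S. Ermon, "Right decisions from wrong predictions: A mechanism design alternative to individual calibration," arXiv:2011.07476, 2020.

[14] M. Liu, "The price of hard coverage constraints in online conformal prediction," arXiv:2611.22646, 2026.

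[15] D. P. Foster, "A proof of calibration via Blackwell's approachability theorem," *Games and Economic Behavior*, 1999.

[16] L. Hu, K. Tian, and C. Yang, "Optimal recalibration of an online predictor," arXiv:2607.19689, 2026.

[17] R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng, "U-calibration: Forecasting for an unknown agent," in *Proc. COLT*, 2023.

[18] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 2007.

[19] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, "Regret to the best vs. regret to the average," *Machine Learning*, 2008.

[20] M. Streeter and H. B. McMahan, "No-regret algorithms for unconstrained online convex optimization," in *Proc. NIPS*, 2012.
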